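\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\cal E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\st}[1]{\vskip6pt\noindent{\bf #1}\ }

\begin{document}

\begin{center}{\large\bf RELAXED CONTROLS FOR SYSTEMS WITH CONTROLLED DIFFUSION UNDER AN ARBITRARY GAUSSIAN INFORMATION STRUCTURE}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip20pt

\begin{center}{\bf ABSTRACT}\end{center}
We study non convex control problems for Lipschitz It\^o equations with a compact control set and controlled diffusion. The controls are adapted to a subfiltration generated by linear functionals of the Brownian motion. Fast switching creates new noise, and the Young measure of the control does not in general determine how much of it is observed. For every such subfiltration we identify all limits in law of randomized regular controls, and we prove that optimal relaxed controls exist and are realizable. If the control set has at least four points, Young measures suffice exactly when the information projections are multiplication operators up to a compact term, in a sense made precise below. If the sensor mixes times along the orbits of an amenable group, the relaxed controls are explicit: they are laws of random fields on the orbits. For one fixed sensor with four constant delays, optimal chattering solves arbitrary Wang tiling problems. For certain time varying delays the explicit description fails.

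\section{Introduction}

Relaxed controls describe the limits of rapidly switching controls. In the deterministic theory they are Young measures, that is, functions of time whose values are probability measures on the control set \cite{warga}. Their usefulness rests on two facts. An optimal relaxed control exists, and every relaxed control can be approximated by regular ones.

When the control enters the diffusion coefficient, switching also creates noise which is orthogonal to the original Brownian motion. The limit is then driven by a martingale measure \cite{enj87,em90,meleard}; see \cite{kotlov} for a recent strong formulation. Under partial information a further question arises: how much of this new noise may the relaxed controller use? In the compactness theories for partially observed systems \cite{fp82,enj88} and for systems with common noise \cite{dpt}, the observed or common noise is a fixed Brownian component, possibly after a change of measure.

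Ahmed and Charalambous \cite{ac} posed the problem for a general subfiltration ${\cal G}_t$, with controlled diffusion and a non convex control set. They stated an existence theorem and a realizability theorem for the model in which $\sigma$ is averaged against a Young measure. It is known that this model is not a true relaxation \cite{bmm}. We know of no replacement for it when the sensor has memory, and the following example shows the difficulty. Suppose the controller observes $Y(t)=W^1(t)-W^2((t-1)^+)$, and let
$$x(2)=\int_0^1u_t\,dW^2(t)+\int_1^2u_t\,dW^1(t),\qquad u_t\in\{-1,1\}.$$
Take $u$ deterministic. If $u_{t+1}=-u_t$, then $x(2)=\int_1^2u\,dY$ is observed exactly. If $u_{t+1}=u_t$, then $x(2)$ is independent of $Y$. Both kinds of control can converge to the Young measure $\frac12(\delta_{-1}+\delta_1)$. So the information depends on the relative phase of the switching at different times, which a Young measure does not record.

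In this article we solve the relaxation problem for every subfiltration generated by linear functionals of the Brownian motion. No Markov property, continuity in time or non degeneracy of the information is required. Bounded Lipschitz observations of the state are included, when their noise is white noise plus an arbitrary causal Gaussian term (Remark 2.2). The results are the following.
\begin{enumerate}
\item The limits of randomized regular controls are exactly the solutions of a completely observed martingale problem over a compact space $K$ of deterministic controls. This space depends only on the sensor and the control set. Optimal relaxed controls exist and there is no relaxation gap (Theorems 3.2, 4.4 and 5.1).
\item If the sensor mixes times along the orbits of an amenable group, $K$ can be taken to consist of laws of random fields on the orbits (Theorem 6.2). This covers linear sensors with a direct term of full rank and finitely many constant delays, commensurate or not. For control sets with at least four points we also determine exactly when Young measures suffice (Theorem 6.4).
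\item For one fixed sensor with four delays, the optimal cost encodes the ground state energy of an arbitrary set of Wang tiles. Whether it equals a given constant is undecidable (Theorem 7.2). Without amenability the description in item 2 can fail (Theorem 7.4).
\end{enumerate}

Several ideas come from earlier work. Lemma 2.3 is a form of conditionally Gaussian filtering \cite{ls}. Recording the limits of quadratic forms is the idea behind H-measures \cite{tartar}. The construction in Theorem 3.2 is analogous to that of adapted distributions \cite{hk}, with infima in place of conditional expectations. Joint Young measures of shifted controls were developed for deterministic systems with delays in the control \cite{rv,wz,rwz}, and Lemma 6.1 is a causal form of the density results in that line of work. Here the dynamics has no delay, and these measures are forced by the sensor alone. The use of modulation to improve a measurement is familiar in electronics \cite{et}.

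Section 2 states the problem. In section 3 we construct the space $K$. Existence is proved in section 4 and realizability in section 5. Section 6 gives the explicit forms of $K$, and section 7 contains the two examples. We end with comments on the scope of the results.

\section{Formulation of the Control Problem}

Let $I=[0,T]$, let $(U,d_U)$ be a compact metric space and let $W$ be a standard Brownian motion in $R^m$. Put $H=L_2(I,R^m)$ and $W(h)=\int_Ih\cdot dW$ for $h\in H$. Let $E_t$ denote multiplication by $1_{[0,t]}$, and $\E$ expectation.

\st{Definition 2.1} A Gaussian information structure is an increasing family of orthogonal projections $\Pi_t\le E_t$, $t\in I$, on $H$. Its filtration ${\cal G}_t$ is generated by $\{W(h):h\in\Pi_tH\}$ and the null sets.
\vskip6pt

A {\em regular control} is a ${\cal G}_t$-predictable $U$-valued process. A {\em randomized control} is one that is predictable for ${\cal G}'_t={\cal G}_t\vee\sigma(\vartheta)$, where $\vartheta$ is uniform on $[0,1]$ and independent of $W$. The system in $R^n$ and the cost are
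\begin{eqnarray}
dx(t)&=&b(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),\quad x(0)=x_0\in R^n,\label{sys}\\
J(u)&=&\E\Big\{\int_0^T\ell(t,x(t),u_t)\,dt+\Phi(x(T))\Big\}.\label{cost}
\end{eqnarray}
We assume the following throughout.

\vskip4pt\noindent (A1): $b(t,x,a)$ and $\sigma(t,x,a)$ are Borel and continuous in $(x,a)$. They are Lipschitz and of linear growth in $x$, uniformly in $(t,a)$.

\vskip4pt\noindent (A2): $\ell$ is Borel and continuous in $(x,a)$, and $\Phi$ is continuous. Further $|\ell|+|\Phi|\le w(x)$, where $w$ is continuous and $\E w(x(t))^2$ is bounded over $t\in I$ and all regular controls.
\vskip4pt

Any $w$ of polynomial growth is allowed. Let $V$ be the infimum of $J$ over regular controls. By Fubini's theorem, randomization does not lower it.

\st{Remark 2.2} Suppose the state is driven by $W'$ and the observation is
$$dy=h(t,x,u)\,dt+dB+d\Xi.$$
Here $B$ is a Brownian motion independent of $W'$, and $\Xi(t)$ is any Wiener integral of $W'$ over $[0,t]$. Let $h$ be bounded and satisfy (A1), and let $\ell,\Phi$ be bounded. Under the usual reference measure, $W''=B+\int h\,dt$ is a Brownian motion independent of $W'$. So $y=W''+\Xi$ generates a Gaussian information structure for $W=(W',W'')$. Adjoin the state $d\lambda=h\cdot dW''-\frac12|h|^2dt$, $\lambda(0)=0$, and multiply the costs by $e^\lambda$. This gives a problem of the above form, with $w=Ce^\lambda$.
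\vskip6pt

Let $\U$ be the space of deterministic measurable controls $I\to U$, with the metric $\int_Id_U(u_t,v_t)dt$. Let $D$ be the set of dyadic multiples of $T$ in $I$. Put $\bar D=D\cup\{\infty\}$ and $\Pi_\infty=1$. Fix a countable dense subset ${\cal C}$ of the unit ball of $C(U)$ which contains $1$ and arbitrarily fine partitions of unity. Let $\phi_1,\phi_2,\dots$ enumerate the functions $1_{[0,s]}(t)\chi(a)e$, where $s\in D$, $\chi\in{\cal C}$ and $e$ is a coordinate vector of $R^m$. Write $\phi^u(t)=\phi(t,u_t)$ and define
\begin{equation}
G_t^{jk}(u)=(\Pi_t\phi_j^u,\phi_k^u)_H,\quad t\in\bar D,\qquad M_j=\int_I\phi_j(t,u_t)\cdot dW(t).\label{gram}
\end{equation}
Since $\Pi_t\le E_t$, the matrix $G_t(u)$ depends only on $u|_{[0,t]}$.

A {\em grid} is a uniform dyadic partition $0=t_0<\dots<t_L=T$, together with $t_{L+1}=\infty$. The projections $P_i=\Pi_{t_{i+1}}-\Pi_{t_i}$, $0\le i\le L$, are mutually orthogonal with sum $1$. A randomized control is {\em elementary} for the grid if it takes countably many values in $\U$ and $u|_{[0,t_{i+1}]}$ is ${\cal G}'_{t_i}$-measurable for $i<L$. It is then elementary for all finer grids. Every randomized control is a limit of elementary ones in $dt\times dP$ measure, by the usual approximation of predictable processes.

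\st{Lemma 2.3} Let $u$ be elementary, and define $X_i^j=W(P_i\phi_j^v)$ on the event $\{u=v\}$. Then $M_j=\sum_{i=0}^LX_i^j$. Given ${\cal G}'_{t_i}$, the family $X_i=(X_i^j)_j$ is centered Gaussian with covariance $G_{t_{i+1}}(u)-G_{t_i}(u)$. For $i<L$ it is ${\cal G}'_{t_{i+1}}$-measurable. The same holds with any bounded Borel functions in place of the $\phi_j$.

\st{Proof.} Splitting the It\^o integral along the grid shows that $M_j=W(\phi_j^v)$ on $\{u=v\}$. This gives the sum. The vector $P_i\phi_j^u$ depends only on the path of $u$ up to $t_{i+1}\wedge T$, so it is ${\cal G}'_{t_i}$-measurable. The restriction of $W$ to $P_iH$ is independent of ${\cal G}'_{t_i}$, and for $i<L$ it is ${\cal G}_{t_{i+1}}$-measurable. $\bullet$

\section{Construction of a Compact Space of Deterministic Controls}

By Lemma 2.3, a limit of controls should record the limits of the matrices $G_t$. This is not enough for feedback. The controller must approximate the past before knowing which future will be wanted. Condition (K3) below expresses this requirement.

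\st{Definition 3.1} A {\em causal compactification} consists of a compact metric space $(K,d)$, a uniformly continuous injection $\U\to K$, written as an inclusion, and pseudometrics $d_t$, $t\in D$, increasing from $d_0=0$ to $d_T=d$. They must satisfy:

\vskip4pt\noindent (K1): $d_t(u,v)=0$ if $u,v\in\U$ agree on $[0,t]$.

\vskip4pt\noindent (K2): Each $G_t^{jk}$, $t\in\bar D$, extends continuously to $K$.

\vskip4pt\noindent (K3): If $s\in D$, $\nu\in K$, $u^n\in\U$ and $d_s(u^n,\nu)\to0$, then there are $v^n\in\U$ with $v^n=u^n$ on $[0,s]$ and $d(v^n,\nu)\to0$.
\vskip6pt

Taking $s=0$ in (K3) shows that $\U$ is dense in $K$. The integrals $\int_0^s\chi(u_t)dt$ are among the $G_\infty^{jk}$. Hence each $\nu\in K$ has a Young measure $\mu_t(da)$, which depends continuously on $\nu$ in the weak star topology. We write ${\cal K}_t$ for the Borel $\sigma$-algebra of $d_t$.

\st{Theorem 3.2} Every Gaussian information structure has a causal compactification.

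\st{Proof.} For a bounded function $F$ on $\U$ and $s\in D$ put
$$F^{[s]}(u)=\inf\{F(v):v=u\hbox{ on }[0,s]\}.$$
This operation preserves a modulus of uniform continuity, because two controls can be given the same continuation after $s$. Let ${\cal A}$ be the smallest class that contains $1$ and all $G_t^{jk}$ and is closed under rational linear combinations, absolute values and the operations $F\mapsto F^{[s]}$. It is a countable class of bounded uniformly continuous functions. Let ${\cal A}_t$ consist of those members that depend only on $u|_{[0,t]}$.

Let $K$ be the closure of the image of $\U$ under $u\mapsto(F(u))_{F\in{\cal A}}$ in the product topology. This map is injective, since the $G_\infty^{jk}$ separate controls. Each $F$ extends to $K$ as a coordinate. Choose rationals $c_F>0$ with $\sum c_F\sup|F|<\infty$ and set
$$d_t(\nu,\nu')=\sum_{F\in{\cal A}_t}c_F|F(\nu)-F(\nu')|.$$
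All requirements other than (K3) hold by construction.

Let $d_s(u^n,\nu)\to0$ and $\varepsilon>0$. Truncating the series for $d(\cdot,\nu)$ and replacing its constants by rationals, we find $F\in{\cal A}$ with $|F-d(\cdot,\nu)|\le\varepsilon$ on $K$. The inequality $F^{[s]}\le F$ holds on $\U$, hence on $K$. Since $F^{[s]}\in{\cal A}_s$,
$$F^{[s]}(u^n)\longrightarrow F^{[s]}(\nu)\le F(\nu)\le\varepsilon.$$
So for large $n$ some continuation $v^n$ of $u^n|_{[0,s]}$ satisfies $d(v^n,\nu)\le3\varepsilon$. As $\varepsilon$ is arbitrary, (K3) follows. $\bullet$
\vskip6pt

From here to the end of section 5, $K$ is any causal compactification.

\st{Lemma 3.3} For each grid and each $\varepsilon>0$ there is a map $R:K\to\U$ with countably many values such that $d(R\nu,\nu)<\varepsilon$ for all $\nu$, and $(R\nu)|_{[0,t_i]}$ is ${\cal K}_{t_i}$-measurable for $i\le L$.

\st{Proof.} Condition (K3) holds uniformly. That is, given $s$ and $\varepsilon'$, there is $\delta$ such that $d_s(u,\nu)<\delta$ implies that $u|_{[0,s]}$ has a continuation $v$ with $d(v,\nu)<\varepsilon'$. Otherwise take counterexamples $(u^n,\nu^n)$ with $\delta=1/n$, and apply (K3) to a limit point of $\nu^n$.

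Put $\varepsilon_L=\varepsilon$, and let $\varepsilon_i$ be the $\delta$ belonging to $(t_i,\varepsilon_{i+1})$. Start from a fixed $u^0\in\U$. Suppose $d_{t_i}(u^i,\nu)<\varepsilon_i$. In a fixed dense sequence of continuations of $u^i|_{[0,t_i]}$, let $u^{i+1}$ be the first with $d_{t_{i+1}}(u^{i+1},\nu)<\varepsilon_{i+1}$. By induction $u^i$ is a countably valued ${\cal K}_{t_i}$-measurable function of $\nu$. Take $R\nu=u^L$. $\bullet$

\section{Existence of Optimal Relaxed Controls}

\st{Definition 4.1} A {\em relaxed control} is given on a probability space with a filtration ${\cal H}_r$, $r\ge0$, satisfying the usual conditions. It consists of a random element $\nu$ of $K$, continuous martingales $N^1,N^2,\dots$ starting from zero, and finite stopping times $\rho_t$, non decreasing in $t\in\bar D$ with $\rho_0=0$. They must satisfy:

\vskip4pt\noindent (R1): $\{\nu\in A\}\in{\cal H}_{\rho_t}$ for all $t\in D$ and $A\in{\cal K}_t$.

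\vskip4pt\noindent (R2): $\langle N^j,N^k\rangle_{\rho_t}=G_t^{jk}(\nu)$ for all $t\in\bar D$ and all $j,k$.

\vskip4pt\noindent Its {\em noise} is the sequence $M_j=N^j_{\rho_\infty}$.
\vskip6pt

Here ${\cal H}_{\rho_t}$ is what the controller knows at time $t$, and $N_{\rho_t}$ is its estimate of $M$. Thus the controller steers the bracket of a martingale which it observes completely. The auxiliary clock $r$ allows information to arrive in bursts. The increment after $\rho_T$ is the part of the noise that is never observed.

Let ${\cal R}$ be the set of laws of $(\nu,M)$ on $K\times R^{\mathbb N}$ arising from relaxed controls. Let ${\cal R}^r$ be the set of laws of $(u,M)$ arising from randomized controls through (\ref{gram}). Since $\E M_j^2\le T$, its weak closure $\overline{{\cal R}^r}$ is compact.

\st{Lemma 4.2} $\overline{{\cal R}^r}\subset{\cal R}$.

\st{Proof.} A law in $\overline{{\cal R}^r}$ is a limit of laws of elementary controls, and we may assume that the meshes of their grids tend to zero. Consider one such control $u$. Let $\mathbb B$ be a cylindrical Brownian motion on $H$, independent of $\vartheta$. We may realize $W$ as
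$$W(h)=\sum_{i=0}^L(\mathbb B_{i+1}-\mathbb B_i)(P_ih).$$
Then ${\cal G}'_{t_i}$ is known at time $i$ in the filtration of $(\vartheta,\mathbb B)$. With $P_i=0$ for $i>L$, the processes
$$N_r^j=\int_0^r(P_{\lfloor q\rfloor}\phi_j^u,\,d\mathbb B_q)$$
are continuous martingales. They satisfy $\langle N^j,N^k\rangle_i=G^{jk}_{t_i}(u)$ and $N_{L+1}=M$. Change time by the inverse of
$$c(r)=\frac r{L+1}+\sum_j2^{-j}\langle N^j\rangle_r,$$
and put $\rho_{t_i}=c(i)\le1+T$. Now $\langle N^j\rangle$ is $2^j$-Lipschitz and bounded by $T$, and (R1), (R2) hold at the grid points.

Each $t\in\bar D$ eventually belongs to the grids. By tightness, along a subsequence, the controls, the martingales, their brackets and the times $\rho_t$ converge jointly in law to some $(\nu,N,A,\rho)$. The paths converge locally uniformly. By (K2), $A^{jk}_{\rho_t}=G_t^{jk}(\nu)$, and $(\nu,N_{\rho_\infty})$ has the prescribed law.

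Let ${\cal H}_r$ be the usual augmentation of the filtration generated by $N$, $A$ and the continuous processes $(r-\rho_t)^+F(\nu)$. Here $t\in\bar D$, $d_\infty=d$, and $F$ runs through a countable dense set of $d_t$-continuous functions containing $1$. The corresponding processes are adapted before the limit. All moments of $N^j$ are bounded along the sequence. Hence $N^j$ and $N^jN^k-A^{jk}$ are ${\cal H}_r$-martingales. Taking $F=1$ shows that $\rho_t$ is a stopping time. Further $F(\nu)1_{\{\rho_t<r\}}$ is ${\cal H}_r$-measurable for each $r$, which gives (R1). $\bullet$

\st{Lemma 4.3} Under each law in $\overline{{\cal R}^r}$, the sequence $(M_j)$ determines an $R^m$-valued orthogonal martingale measure $M(dt,da)$ with intensity $\mu_t(da)dt$. The equation
\begin{equation}
dx(t)=\int_Ub(t,x(t),a)\mu_t(da)\,dt+\int_U\sigma(t,x(t),a)M(dt,da),\quad x(0)=x_0,\label{rel}
\end{equation}
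has a unique solution. The cost
$$J=\E\Big\{\int_I\int_U\ell(t,x(t),a)\mu_t(da)dt+\Phi(x(T))\Big\}$$
is continuous on $\overline{{\cal R}^r}$ and agrees with (\ref{cost}) on ${\cal R}^r$.

\st{Proof.} For a randomized control the $M_j$ are the coordinates, at times in $D$, of the martingales $M_t(\chi)=\int_0^t\chi(u_s)dW(s)$. Their brackets are Lipschitz, so we can pass to the limit as in Lemma 4.2. Under a limit law the $M_j$ extend to continuous martingales $M_t(\chi)$ in the filtration generated by them and by the integrals $\int_0^t\mu_s(\chi)ds$. The bracket of $M(\chi)$ and $M(\chi')$ is $\int_0^t\mu_s(\chi\chi')ds$ times the identity matrix. Extension by linearity and isometry gives the martingale measure. Picard iteration gives a unique solution of (\ref{rel}), with moments of all orders bounded uniformly in the law. On ${\cal R}^r$, equation (\ref{rel}) is (\ref{sys}).

Take a grid of mesh $h$ and a partition of unity $\chi_l\in{\cal C}$ supported in balls of radius $h$ about points $a_l$. Let $\sigma^h(t,x,a)$ be the average of $\sum_l\chi_l(a)\sigma(\cdot,x,a_l)$ over the grid interval containing $t$. It satisfies (A1) with the same constants. Since dyadic averages converge in Bochner spaces,
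$$\int_I\sup_{|x|\le k,\ a\in U}|\sigma^h-\sigma|^2\,dt\longrightarrow0\quad\hbox{for each }k.$$
Let $x^h$ be the piecewise constant Euler approximation of (\ref{rel}), with $\sigma^h$ in place of $\sigma$ and the state frozen at the left end of each interval. Its values are continuous functions of $(\nu,M)$. The moment bounds and Gronwall's inequality give $\sup_t\E|x^h(t)-x(t)|^2\to0$, uniformly over $\overline{{\cal R}^r}$.

So for bounded $\ell$ and $\Phi$ the cost is a uniform limit of continuous functions of the law. The law of $x(t)$ is continuous for the same reason, and therefore the bound on $\E w(x(t))^2$ extends to $\overline{{\cal R}^r}$. Truncating $\ell$ and $\Phi$ at $\pm k$ changes them by at most $w^2/k$. This proves continuity in general. $\bullet$

\st{Theorem 4.4} Assume (A1) and (A2). For every Gaussian information structure there is a relaxed control whose law minimizes $J$ over $\overline{{\cal R}^r}$. Its cost is $V$.

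\st{Proof.} By Lemma 4.3, $J$ attains its minimum on the compact set $\overline{{\cal R}^r}$, and the minimum is $V$. By Lemma 4.2 a minimizing law belongs to a relaxed control. $\bullet$

\section{Realizability of Relaxed Controls}

We now show that Definition 4.1 admits nothing more than limits of randomized controls. The usual first step would be to delay the control slightly. This is not available, because the information has no invariance under time shifts. We leave the control where it is and advance the noise instead.

\st{Theorem 5.1} For every Gaussian information structure and every causal compactification, ${\cal R}=\overline{{\cal R}^r}$. Consequently, under (A1) and (A2), each relaxed control has a state and a cost, the minimum cost over all relaxed controls is attained, and it equals the infimum $V$ over regular controls.

\st{Proof.} Fix a relaxed control and an integer $p$. Keep only the first $p$ coordinates of $N$ and $M$, and the corresponding $p\times p$ block of $G$. By Lemma 4.2 it suffices to approximate the law of this pair $(\nu,M)$ by randomized controls.

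{\em Step 1: advancing the noise.} Stop $N$ at $\rho_\infty$ and change time by the right continuous inverse of ${\rm tr}\langle N\rangle$. This preserves (R1), (R2) and $M$, and now $\rho_t={\rm tr}\,G_t(\nu)\le pT$. On an extension of the space we can write $N=\int g\,d\beta$. Here $\beta$ is a $p$-dimensional ${\cal H}_r$-Brownian motion, and $g$ is bounded, predictable and zero outside $[0,\rho_\infty]$.

Take $\delta>0$ and a grid of mesh $h$, and write $\rho_i=\rho_{t_i}$. For $0\le i\le L$ put
$${\cal S}_i={\cal H}_{\rho_i+\delta},\qquad Z_i=\int_{\rho_i+\delta}^{\rho_{i+1}+\delta}g_{r-\delta}\,d\beta_r,\qquad\Delta_i=G_{t_{i+1}}(\nu)-G_{t_i}(\nu).$$
Then
\begin{equation}
\E\Big|\sum_iZ_i-M\Big|^2=\E\int_0^\infty|g_{r-\delta}-g_r|^2dr.\label{shift}
\end{equation}
The right hand side does not depend on the grid and tends to zero with $\delta$. Fix $\delta$. The bracket of $Z_i$ is the bounded matrix $\Delta_i$, so optional stopping gives
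\begin{equation}
\E\big\{\exp\big({\rm i}\lambda\cdot Z_i+\tfrac12\lambda\cdot\Delta_i\lambda\big)\,\big|\,{\cal S}_i\big\}=1,\qquad\lambda\in R^p.\label{expo}
\end{equation}

{\em Step 2: choosing the actions.} Call the block $i<L$ {\em good} if $\rho_{i+1}\le\rho_i+\delta$, and {\em bad} otherwise. These are ${\cal S}_i$-events. The block $L$ is always called good. There are at most $pT/\delta$ bad blocks. On the event that $i<L$ is good, every ${\cal H}_{\rho_{i+1}}$-measurable variable is ${\cal S}_i$-measurable. In particular this is so for $\Delta_i$. Also $\Delta_L$ is ${\cal S}_L$-measurable, by (R1) with $t=T$.

Let $v=R\nu$, with $R$ from Lemma 3.3. Let $u$ equal $v$ on the intervals $(t_i,t_{i+1}]$ of good blocks, and a fixed action on those of bad blocks. By (R1), $u|_{[0,t_{i+1}]}$ is ${\cal S}_i$-measurable for $i<L$. So
$$C_i=G_{t_{i+1}}(u)-G_{t_i}(u)$$
is ${\cal S}_i$-measurable for all $i\le L$. The controls $u$ and $v$ differ on a set of length at most $hpT/\delta$. Orthogonality of the $P_i$ and the Cauchy--Schwarz inequality give
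$$\sum_i\big|(P_i\phi_j^u,\phi_k^u)-(P_i\phi_j^v,\phi_k^v)\big|\le4T\sqrt{hp/\delta}.$$
Let $\eta>0$. Choose first $h$, and then the tolerance in Lemma 3.3, sufficiently small. By (K2) and the uniform continuity of $\U\to K$ we obtain, almost surely,
\begin{equation}
d(u,\nu)\le\eta,\qquad\sum_{i=0}^L|C_i-\Delta_i|_1\le\eta,\label{close}
\end{equation}
where $|\cdot|_1$ is the trace norm.

{\em Step 3: making the increments Gaussian.} Put $\Sigma_i=\Delta_i$ on good blocks and $\Sigma_i=C_i+\eta1$ on bad blocks. Then $\Sigma_i$ is ${\cal S}_i$-measurable, and $\Sigma_i\ge\Delta_i$ by (\ref{close}). Take standard normal vectors $\xi_i,\xi_i'$ in $R^p$, independent of each other and of everything else. Enlarge ${\cal S}_i$ by those with index less than $i$. Define
$$\tilde Z_i=Z_i+(\Sigma_i-\Delta_i)^{1/2}\xi_i.$$
Integrating out $\xi_i$ and using (\ref{expo}), we find
$$\E\{\exp({\rm i}\lambda\cdot\tilde Z_i)\,|\,{\cal S}_i\}=\exp(-\tfrac12\lambda\cdot\Sigma_i\lambda).$$
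Hence $\tilde Z_i=\Sigma_i^{1/2}\zeta_i$, where $\zeta_i$ is standard normal and independent of ${\cal S}_i$. On the kernel of $\Sigma_i$ we use $\xi_i'$ to define it. For $i<L$ the vector $\zeta_i$ is ${\cal S}_{i+1}$-measurable.

Put $Z_i'=C_i^{1/2}\zeta_i$. The terms $\tilde Z_i-Z_i$ are orthogonal in $L_2$, and so are the terms $Z_i'-\tilde Z_i$. For positive semidefinite matrices one has ${\rm tr}(A^{1/2}-B^{1/2})^2\le|A-B|_1$, see \cite{ps}. Therefore
\begin{eqnarray}
\E\Big|\sum_i(Z_i'-Z_i)\Big|^2&\le&2\E\sum_i\big\{{\rm tr}(\Sigma_i-\Delta_i)+|C_i-\Sigma_i|_1\big\}\nonumber\\
&\le&4\eta\,(1+p^2T/\delta).\label{err}
\end{eqnarray}

{\em Step 4: return to the original sensor.} Let $\alpha_i=u|_{(t_i,t_{i+1}]}$. In the sequence
$$\alpha_0,Z_0',\alpha_1,Z_1',\dots,\alpha_{L-1},Z'_{L-1},Z'_L,$$
the law of $Z_i'$ given its predecessors is centered Gaussian with covariance $C_i$, a function of the preceding actions. Let $k_i$ be the conditional law of $\alpha_i$ given its predecessors.

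On the original space define an elementary control $\hat u$ recursively. At time $t_i$, use a fresh uniform variable extracted from $\vartheta$ to draw its restriction to $(t_i,t_{i+1}]$ from $k_i$. The kernel is evaluated at the earlier actions and at the vectors $X_0,\dots,X_{i-1}$ of Lemma 2.3, which are known at time $t_i$. By that lemma the two sequences have the same transition laws. Thus $\hat u$ and its noise have the joint law of $(u,\sum_iZ_i')$.

By (\ref{shift}), (\ref{close}) and (\ref{err}), this law is as close as we wish to that of $(\nu,M)$, if first $\delta$ and then $\eta$ are taken small. So ${\cal R}=\overline{{\cal R}^r}$. The remaining assertions follow from Lemma 4.3 and Theorem 4.4. $\bullet$

\section{Explicit Relaxed Controls for Sensors with Delays}

Let $\Gamma$ be a countable group of Borel bijections of $I$ which preserve Lebesgue null sets. A control $u\in\U$ gives at each $t$ the configuration $(u_{\gamma t})_{\gamma\in\Gamma}\in U^\Gamma$. Let $K_\Gamma$ be the set of Young measures $t\mapsto\nu_t$ on $U^\Gamma$ such that, for almost all $t$ and all $\gamma,\gamma'\in\Gamma$:

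\vskip4pt\noindent (i) $\nu_{\gamma t}$ is the image of $\nu_t$ under $(\xi_{\gamma''})_{\gamma''}\mapsto(\xi_{\gamma''\gamma})_{\gamma''}$;

\vskip4pt\noindent (ii) if $\gamma t=\gamma't$, then $\xi_\gamma=\xi_{\gamma'}$ for $\nu_t$-almost all $\xi$.
\vskip4pt

\noindent In words, $\nu$ assigns to each orbit the law of a $U$-valued random field on that orbit. Both conditions are closed in the weak star topology of the dual of $L_1(I,C(U^\Gamma))$. So $K_\Gamma$ is compact and metrizable, and it contains $\U$ through Dirac measures. For trivial $\Gamma$ it is the usual space of Young measures.

The topology is generated by the countably many functionals
\begin{equation}
F(\nu)=\int_A\int f(\xi_{\gamma'_1},\dots,\xi_{\gamma'_q})\,\nu_t(d\xi)\,dt.\label{test}
\end{equation}
Here $f$ runs through a countable dense subset of $C(U^q)$, and $A$ through the algebra generated by the sets $\gamma[0,s]$, $s\in D$. Define $d_s$ as in Theorem 3.2, using those $F$ for which $\gamma'_jA\subset[0,s]$ for all $j$.

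We use the following theorem of Connes, Feldman and Weiss \cite{cfw}. If $\Gamma$ is amenable, then outside an invariant null set its orbit relation is the increasing union of Borel equivalence relations ${\cal O}_1\subset{\cal O}_2\subset\cdots$ with finite classes. Abelian and solvable groups are amenable.

\st{Lemma 6.1} If $\Gamma$ is amenable, the inclusion $\U\to K_\Gamma$ is uniformly continuous and satisfies (K1) and (K3). In particular $\U$ is dense in $K_\Gamma$.

\st{Proof.} Composition with $\gamma$ preserves null sets and convergence in measure. This gives uniform continuity and (K1).

For (K3) we first record a fact about ordinary Young measures. Let $B\subset I$ be Borel, let $U',U''$ be compact metric spaces, and let $\lambda$ be a Young measure on $U'\times U''$ over $B$. Suppose $a^n:B\to U'$ converges to the first marginal $\lambda'$. We claim that there are $z^n:B\to U''$ with $(a^n,z^n)\to\lambda$.

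Write $\lambda_t=\lambda_t'(da)k(dz|t,a)$. By Lusin's theorem and the Dugundji extension theorem, $k$ is a limit in $dt\,\lambda'_t(da)$ measure of kernels $k'$ which are weakly continuous in $(t,a)$. For each such kernel,
$$\delta_{a^n(t)}\otimes k'(\cdot|t,a^n(t))\longrightarrow\lambda'\otimes k'.$$
For fixed $n$, the classical chattering lemma \cite{warga} approximates the left hand side by pairs $(a^n,z)$. Letting $k'\to k$ proves the claim.

Now let $d_s(u^n,\nu)\to0$, and fix one of the relations ${\cal O}_r$. List each class in increasing order as $\gamma_1t<\dots<\gamma_kt$, where $t$ is its least element. Choose the $\gamma_i$ first in a fixed enumeration of $\Gamma$. Let $l$ be the number of points of the class in $[0,s]$. The data $(k,l,\gamma_1,\dots,\gamma_k)$ split the set of least elements into countably many Borel sets $B$. The sets $\gamma_iB$ form a partition of $I$ up to a null set.

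On each $B$, the functions $(u^n_{\gamma_it})_{i\le l}$ converge to the corresponding marginal of $\nu$. This is because $B$ can be approximated by sets of the algebra contained in $\bigcap_{i\le l}\gamma_i^{-1}[0,s]$. By the claim we can define $v^n$ on the sets $\gamma_iB$, $i>l$, keeping $v^n=u^n$ on the others, so that $(v^n_{\gamma_it})_{i\le k}$ converges on $B$ to the corresponding marginal of $\nu$. Do this for every $B$. Then $v^n=u^n$ on $[0,s]$.

Consider the functional (\ref{test}). Let $A_r$ be the set of $t\in A$ for which all the points $\gamma_j't$ lie in the ${\cal O}_r$-class of $t$. Split $A_r$ into countably many pieces on which $t=\gamma_{i_0}t_0$ and $\gamma'_jt=\gamma_{i_j}t_0$, with fixed indices and with $t_0$ in a fixed $B$. By (i), (ii) and a change of variable, the part of $F(v^n)$ coming from each piece converges to that of $F(\nu)$. Hence
$$\limsup_n|F(v^n)-F(\nu)|\le2\sup|f|\;|A\setminus A_r|.$$
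For each $F$ the right hand side tends to zero as $r\to\infty$. Summing over $F$, we see that the distance from $\nu$ to the set of continuations of $u^n|_{[0,s]}$ tends to zero. $\bullet$
\vskip6pt

For an operator $S$ put $\|S\|_*=\sup\{(Sf,g):|f|\le1,\ |g|\le1\hbox{ a.e.}\}$. This is its norm from $L_\infty$ to $L_1$, and it is at most $T$ times its norm on $H$. A {\em weighted shift} is an operator $f\mapsto a(t)f(\gamma t)$, where $\gamma\in\Gamma$ and $a$ is an integrable matrix function. Let ${\cal B}_\Gamma$ be the $\|\cdot\|_*$-closed linear span of the weighted shifts and the finite rank operators on $H$.

\st{Theorem 6.2} If $\Gamma$ is amenable and $\Pi_t\in{\cal B}_\Gamma$ for all $t\in D$, then $K_\Gamma$ is a causal compactification. Hence Theorem 5.1 holds with $K=K_\Gamma$.

\st{Proof.} By Lemma 6.1 only (K2) remains. For a weighted shift $S$, the function $(S\phi_j^u,\phi_k^u)$ is the restriction to $\U$ of the continuous functional
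\begin{equation}
\int_I\int\phi_k(t,\xi_{\rm id})\cdot a(t)\phi_j(\gamma t,\xi_\gamma)\,\nu_t(d\xi)\,dt.\label{band}
\end{equation}
For $S$ of finite rank it is a sum of products of continuous linear functionals. Convergence in $\|\cdot\|_*$ gives uniform convergence on $\U$, and hence on $K_\Gamma$ by density. $\bullet$

\st{Corollary 6.3} Let $0=\tau_0<\tau_1<\dots<\tau_q<T$ and
$$Y(t)=\sum_{k=0}^qA_kW((t-\tau_k)^+)+\int_0^t\int_0^s\kappa(s,r)\,dW(r)\,ds.$$
Suppose $A_0$ has full row rank and $\kappa$ is square integrable. Let ${\cal G}_t$ be generated by the components $Y^l(s)$, $s\le\theta_l(t)$, where each $\theta_l$ is non decreasing and $0\le\theta_l(t)\le t$. Then Theorem 6.2 applies, with $\Gamma$ generated by the translations by $\tau_1,\dots,\tau_q$ modulo $T$.

\st{Proof.} The group is abelian. We have $\int f\cdot dY=W(S^*f)$, where
$$Sh(t)=\sum_kA_kh(t-\tau_k)1_{\{t\ge\tau_k\}}+\int_0^t\kappa(t,r)h(r)dr.$$
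Let $A_0^+$ be a right inverse of $A_0$. Then $SA_0^+=1+S_1+S_2$, where the delay part $S_1$ is nilpotent. The operator $(1+S_1)^{-1}S_2$ is a Volterra operator with square integrable kernel, hence quasinilpotent. So $S$ is onto and $SS^*$ is bounded below.

Let $\Theta$ multiply the $l$-th component by $1_{[0,\theta_l(t)]}$. Then $\Pi_t$ is the projection onto the range of $S^*\Theta$, namely
$$\Pi_t=S^*\Theta B^{-1}\Theta S,\qquad B=\Theta SS^*\Theta+1-\Theta.$$
The operator $B$ is positive and invertible, so $B^{-1}$ is a norm limit of polynomials in $B$. Finite sums of compact operators and translations with bounded weights are stable under products and adjoints. Therefore $\Pi_t\in{\cal B}_\Gamma$. $\bullet$
\vskip6pt

We now determine when the classical relaxed controls are adequate.

\st{Theorem 6.4} Suppose $U$ has at least four points. The space of Young measures is a causal compactification if and only if, for each $t\in D$,
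$$\Pi_t=a_t+S_t,$$
where $a_t$ is multiplication by a bounded matrix function and $S_t$ is a $\|\cdot\|_*$-limit of finite rank operators. In that case, with $\bar\phi_j(s)=\int_U\phi_j(s,a)\mu_s(da)$,
\begin{equation}
G_t^{jk}(\mu)=(\Pi_t\bar\phi_j,\bar\phi_k)+\int_I\int_U(\phi_k-\bar\phi_k)\cdot a_t(s)(\phi_j-\bar\phi_j)\,d\mu_s\,ds.\label{young}
\end{equation}

\st{Proof.} Sufficiency is Theorem 6.2 for the trivial group. The term $S_t$ contributes $(S_t\bar\phi_j,\bar\phi_k)$, and together with (\ref{band}) this gives (\ref{young}).

For necessity let $S$ be one matrix entry of $\Pi_t$, acting on $L_2(I)$. Identify four points of $U$ with the pairs $(\xi,\xi')\in\{-1,1\}^2$. By (K2) and the density of ${\cal C}$, the function $(S\xi,\xi')$ of a control $(\xi_s,\xi'_s)$ extends to a continuous function $Q$ of Young measures on these points.

Let $a^k$ equal $(S1_B,1_B)/|B|$ on each dyadic interval $B$ of level $k$. Then $|a^k|\le1$, and a subsequence converges weak star to some $a$. Let $f,g$ be dyadic step functions bounded by $1/2$, and put
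$$\mu_s^{f,g}(\xi,\xi')=\tfrac14\big(1+\xi f(s)+\xi'g(s)\big).$$
Under this measure $\xi$ and $\xi'$ have means $f(s)$ and $g(s)$ and covariance $-f(s)g(s)$. Draw a constant action from it, independently on each interval of level $k$. As $k\to\infty$ these random controls converge in probability to $\mu^{f,g}$. The expectation of $Q$ is $(Sf,g)-\int a^kfg\,ds$. Hence
$$Q(\mu^{f,g})=((S-a)f,g).$$
By continuity this holds for all measurable $f,g$ bounded by $1/2$. So the right hand side is jointly weak star continuous, and therefore uniformly continuous, on that compact set. If ${\cal D}_k$ denotes dyadic averaging, then ${\cal D}_kf-f\to0$ weak star, uniformly in such $f$. Thus
$$\|(S-a)-{\cal D}_k(S-a){\cal D}_k\|_*\longrightarrow0.\quad\bullet$$

\st{Remark 6.5} The first term of (\ref{young}) is the information in the averaged model of \cite{ac}. The second is the information about the noise created by switching. If $a_t$ vanishes on the noise that drives the state, the new noise in the state is hidden. If $a_t(s)$ is the identity on that noise for $s\le t$, it is observed exactly, however poorly $W$ itself is observed.

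\section{Optimal Chattering, Tilings and Time Varying Delays}

Both examples use a scalar state $dx=\sigma(t,u_t)\cdot dW$, $x(0)=0$, where $\sigma$ satisfies (A1) and vanishes for $t>T-1$. The cost is
$$J_0(u)=-\E\int_{T-1}^Tz(u_t)x(t)\,dt,$$
where $z:U\to[-1,1]$ is continuous and takes both values $\pm1$. So the controller first shapes the noise and then guesses the sign of the state. Put $q(u)=|\Pi_T\sigma^u|_H^2$ and $q^*=\sup_\U q$.

\st{Lemma 7.1} Suppose $\Pi_T\sigma^u=\Pi_{T-1}\sigma^u$ for all $u\in\U$. Then $\inf J_0=-\sqrt{2q^*/\pi}$. Along every minimizing sequence of randomized controls, $q(u^n)\to q^*$ in probability.

\st{Proof.} Use a deterministic $u$ up to $T-1$, and then let $z$ be the sign of $W(\Pi_{T-1}\sigma^u)$. The cost is $-\sqrt{2q(u)/\pi}$.

For the converse we may take $u$ elementary, by approximation. Let $\hat x=\E\{x(T)|{\cal G}'_T\}$, so that $J_0(u)\ge-\E|\hat x|$. By Lemma 2.3, $\E\exp({\rm i}\lambda\hat x+\frac12\lambda^2q(u))=1$. So for an independent standard normal $\xi$, the variable $\hat x+\sqrt{q^*-q(u)}\,\xi$ is centered normal with variance $q^*$. Hence
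$$J_0(u)+\sqrt{2q^*/\pi}\ \ge\ \E\,k(\hat x,q^*-q(u)),\qquad k(y,\varepsilon)=\E|y+\sqrt\varepsilon\xi|-|y|.$$
The function $k$ is continuous, non negative, and strictly positive for $\varepsilon>0$. Since $\E\hat x^2\le q^*$, both assertions follow. $\bullet$
\vskip6pt

Fix $\alpha_1,\alpha_2\in(0,1)$ with $1,\alpha_1,\alpha_2$ rationally independent, and let $T=2$. Let $W$ consist of eight planar Brownian motions $W^{i1},\dots,W^{i4}$, $i=1,2$. The controller observes
\begin{equation}
W^{i2}(t)+W^{i1}((t-\alpha_i)^+),\qquad W^{i3}(t)+W^{i4}((t-1+\alpha_i)^+),\qquad i=1,2.\label{sensor}
\end{equation}
This sensor is covered by Corollary 6.3.

Let ${\cal T}$ be a finite set of Wang tiles, that is, unit squares with colored sides. Code the colors by distinct rational unit vectors in $R^2$. Let $c_i^+(a)$ and $c_i^-(a)$ be the colors of the forward and backward sides of the tile $a$ in direction $i$. Take $U={\cal T}\times\{-1,1\}$, with $z$ the second coordinate, and for $t<1$ let
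\begin{eqnarray*}
dx&=&\sum_{i=1,2}\Big\{c_i^+(u_t)\cdot\big(1_{\{t<1-\alpha_i\}}dW^{i1}+1_{\{t\ge1-\alpha_i\}}dW^{i3}\big)\\
&&\qquad+\ c_i^-(u_t)\cdot\big(1_{\{t\ge\alpha_i\}}dW^{i2}+1_{\{t<\alpha_i\}}dW^{i4}\big)\Big\}.
\end{eqnarray*}
Define the ground state energy of the tile set by
$$e({\cal T})=\min_\lambda\int\Psi\,d\lambda,\qquad\Psi(\xi)=\frac12\sum_{i=1,2}|c_i^+(\xi_0)-c_i^-(\xi_{e_i})|^2.$$
Here $e_1,e_2$ is the basis of $\mathbb Z^2$, and $\lambda$ runs through the shift invariant probability measures on ${\cal T}^{\mathbb Z^2}$.

\st{Theorem 7.2} For the sensor (\ref{sensor}) and the cost $J_0$,
$$V=-\sqrt{2(4-e({\cal T}))/\pi}.$$
Thus $V=-\sqrt{8/\pi}$ if and only if ${\cal T}$ tiles the plane, and no algorithm decides this equality from ${\cal T}$. When it holds, every optimal relaxed control over $K_\Gamma$ has the following property almost surely. For almost every $t\in[0,1)$, the measure $\nu_t$ is carried by configurations whose tiles at the times $t+k_1\alpha_1+k_2\alpha_2$ modulo $1$ form a tiling of $\mathbb Z^2$.

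\st{Proof.} Write $\oplus$ for addition modulo $1$. In the components $(W^{i1},W^{i2})$, the space $\Pi_tH$ consists of the pairs $(f(\cdot+\alpha_i),f)$ with $f$ supported in $[0,t]$. The other channels have the same form. Projection therefore averages the two values $c_i^+(u_t)$ and $c_i^-(u_{t\oplus\alpha_i})$. This gives $\Pi_2\sigma^u=\Pi_1\sigma^u$ and
\begin{eqnarray}
q(u)&=&\frac12\sum_i\int_0^1|c_i^+(u_t)+c_i^-(u_{t\oplus\alpha_i})|^2dt\nonumber\\
&=&4-\int_0^1\Psi\big((u_{t\oplus k\cdot\alpha})_{k\in\mathbb Z^2}\big)dt.\label{energy}
\end{eqnarray}
For uniform $t$, the configuration in (\ref{energy}) has a shift invariant law. So $q^*\le4-e({\cal T})$. Conversely, let $\mathbb Z^2$ act on $[0,1)$ by these rotations. The action is free, so for each invariant $\lambda$ the constant family $\nu_t=\lambda$ satisfies (i) and (ii). By Lemma 6.1 it is a limit of deterministic controls. Hence $q^*=4-e({\cal T})$, and Lemma 7.1 gives the formula for $V$.

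If $e({\cal T})=0$, a minimizing measure is carried by tilings. If a tiling exists, a limit of averages of its translates is an invariant measure with zero energy. The existence of a tiling is undecidable by Berger's theorem \cite{berger}.

By Theorem 5.1 and Lemma 4.3, an optimal relaxed control is the limit of a minimizing sequence. The function $q$ is continuous on $K_\Gamma$, so Lemma 7.1 gives $q(\nu)=q^*$ almost surely. If $q^*=4$, the two edges at the origin match for almost all $t$ and $\nu_t$-almost all configurations. By (i), all edges match. $\bullet$

\st{Remark 7.3} Some tile sets admit tilings but no periodic one \cite{berger}. For these, every optimal chattering pattern is aperiodic.

The example also shows that the existence statement \cite[Theorem 3.2]{ac} cannot hold as stated. Take two tiles $\pm1$ with $c_i^+(a)=-c_i^-(a)=a\,e$, where $e$ is a unit vector. In the averaged model the tile is replaced by its mean $\bar u_t\in[-1,1]$. The first line of (\ref{energy}) still holds, so $q^*=4$. By Lemma 7.1, with the probability measures on $U$ as control set, an optimal control would need $\bar u_{t\oplus\alpha_1}=-\bar u_t=\pm1$ almost everywhere. This is impossible, because rotation by $2\alpha_1$ is ergodic.
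\vskip6pt

Our last result shows that amenability cannot be dropped from Theorem 6.2. We use the following theorem of Bourgain and Yehudayoff \cite{by}. There are $c_0>0$ and a finite family ${\cal F}$ of increasing M\"obius maps $\psi:I_\psi\to[0,1]$, defined on subintervals of $[0,1]$, such that
\begin{equation}
\Big|\bigcup_{\psi\in{\cal F}}\psi(A\cap I_\psi)\Big|\ge(1+c_0)|A|\quad\hbox{for measurable }A\subset[0,1],\ |A|\le\tfrac12.\label{expand}
\end{equation}
We take the intervals open and add the identity to ${\cal F}$.

Let $T=3$, $U=\{-1,1\}$ and $z(a)=a$. For each $\psi$ take two scalar Brownian motions $W^\psi,\tilde W^\psi$. At time $1+s$, $s\in I_\psi$, the controller observes the increment
$$dW^\psi(1+s)+d\tilde W^\psi(\psi(s)).$$
Each channel thus has one smooth time varying delay. Let $\Gamma$ be generated by the involutions that exchange $1+s$ and $\psi(s)$, $s\in I_\psi$, and fix all other points. Let
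$$dx=u_t\sum_\psi\big(1_{\psi(I_\psi)}(t)\,d\tilde W^\psi+1_{1+I_\psi}(t)\,dW^\psi\big),\qquad c=\sum_\psi(|I_\psi|+|\psi(I_\psi)|).$$

\st{Theorem 7.4} For this sensor each $\Pi_t$ is a finite sum of weighted shifts. The set $K_\Gamma$ contains an element $\nu$ with mean action zero and $q(\nu)=c$, and this element is not a limit of deterministic controls. A control with these two properties would achieve $-\sqrt{2c/\pi}$ for the cost $J_0(u)+\E(\int_0^1u_tdt)^2$. The true optimal cost is strictly larger.

\st{Proof.} In channel $\psi$, the space $\Pi_tH$ consists of the pairs that take a common value $f(s)$ at $1+s$ and at $\psi(s)$, for $s\in I_\psi$ with $1+s\le t$. Projection takes the mean of the two values with weights $1$ and $\psi'(s)$. This proves the first assertion. It also gives $\Pi_3=\Pi_2$ and
$$q(u)=c-\sum_\psi\int_{I_\psi}\frac{\psi'(s)}{1+\psi'(s)}\,(u_{1+s}-u_{\psi(s)})^2\,ds.$$
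Let $\nu_t$ give mass $1/2$ to each of the two constant configurations. Then $\nu\in K_\Gamma$ has mean zero, and (\ref{band}) gives $q(\nu)=c$.

Suppose $u^n\in\U$ satisfy $q(u^n)\to c$ and $\int_0^1u^n_tdt\to0$. Each $\psi'$ is bounded above and away from zero. Comparing the term for $\psi$ with the term for the identity gives $u^n\circ\psi-u^n\to0$ in measure on $I_\psi$. Let $A_n$ be the smaller of the two level sets of $u^n$ in $[0,1]$. Then $|A_n|\to1/2$ and $|\psi(A_n\cap I_\psi)\setminus A_n|\to0$ for every $\psi$. This contradicts (\ref{expand}).

Hence $c-q(u)+(\int_0^1u_tdt)^2$ is bounded away from zero on $\U$, and $\nu$ is not in the closure of $\U$. Constant controls give $q^*=c$. By Lemma 7.1, controls whose cost tended to $-\sqrt{2c/\pi}$ would make this expression tend to zero in probability. So the optimal cost is strictly larger. $\bullet$

\st{Remark 7.5} Theorems 3.2 and 5.1 still apply to this sensor, but the space $K$ is then not given by an explicit list of consistency conditions. The Gaussian assumption entered through Lemma 2.3, which makes the conditional covariance a deterministic function of the control path. We have not treated non Gaussian subfiltrations, jump noise, or a minimum principle for the relaxed controls introduced here.

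\end{document}
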